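# A short convergence proof for golden ratio algorithms with diminishing and adaptive stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Hieu, Cho and Xiao that the golden ratio algorithm with diminishing stepsizes converges for strongly pseudomonotone Lipschitz variational inequalities. Earlier proofs combine the proximal inequalities of two consecutive iterations. Ours uses only one and leads directly to a contraction. It needs no monotonicity of the stepsizes, no condition on their ratios and no property of the golden ratio. The same starting estimate gives short proofs of the two companion theorems on adaptive stepsizes. The pseudomonotonicity hypothesis of all three theorems needs a correction, as we show by examples.

## 1. Introduction

This paper concerns the *variational inequality problem*
$$
\text{find } p\in\operatorname{dom}g \text{ with } \langle F(p),x-p\rangle+g(x)-g(p)\ge0\quad\forall x\in\mathbb R^m. \tag{VIP}
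$$
Here $F:\mathbb R^m\to\mathbb R^m$, and $g:\mathbb R^m\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The solution set $S$ is assumed nonempty. The classical problem corresponds to the indicator $g=\delta_C$ of a closed convex set.

For $\lambda>0$, the point $y=\operatorname{prox}_{\lambda g}(z)$ minimizes $\lambda g+\frac12\|\cdot-z\|^2$. Comparing $y$ with $y+t(x-y)$, using convexity and letting $t\downarrow0$ gives the *proximal inequality*
$$
\langle z-y,y-x\rangle\ge\lambda\,(g(y)-g(x))\quad\forall x\in\mathbb R^m. \tag{1}
$$

With $\varphi=\frac{1+\sqrt5}{2}$, Malitsky's *golden ratio algorithm* [2] is the iteration
$$
\bar x_n=\frac{(\varphi-1)x_n+\bar x_{n-1}}{\varphi},\qquad
x_{n+1}=\operatorname{prox}_{\lambda_ng}\big(\bar x_n-\lambda_nF(x_n)\big),\qquad n\ge1. \tag{2}
$$
Hieu, Cho and Xiao [1] studied two stepsize rules for (2) that do not involve the Lipschitz constant of $F$. Their first main result, Theorem 2.4, is convergence with diminishing stepsizes. Their Theorems 3.2 and 3.3 give convergence and a linear rate with adaptive stepsizes. Closely related results for equilibrium problems are due to Vinh [3] and to Hieu, Strodiot and Muu [4]. Larger averaging parameters are treated by Alacaoglu, Böhm and Malitsky [5] and by Soe, Tam and Vetrivel [6].

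All these analyses rest on Malitsky's device of adding the proximal inequalities of steps $n$ and $n-1$. The sum contains a cross term, weighted by $\lambda_n/\lambda_{n-1}$ when the stepsize varies. Controlling this term is what brings in the restrictions on $\varphi$ and on consecutive stepsizes.

We show that the main theorem of [1] does not need this device. We apply strong pseudomonotonicity at the new point $x_{n+1}$ instead of $x_n$, and the cross term never appears. This choice of point is borrowed from the analysis of the plain projection method by Khanh and Vuong [7]. What we add is that the error it causes in (2) is absorbed by the squared lengths of two consecutive steps. For adaptive stepsizes we keep Malitsky's device and his energy function, and shorten the rest of the argument.

Section 2 proves the main theorem, and Section 3 proves the two companion theorems. Section 4 contains examples, on which none of the proofs depend.

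## 2. The algorithm with diminishing stepsizes

**Algorithm 2.1.**

**Initialization:** Take $x_1,\bar x_0\in\mathbb R^m$ and stepsizes $\lambda_n>0$ with
$$
\text{(H1)}\ \ \lambda_n\to0,\qquad\qquad \text{(H2)}\ \ \sum_n\lambda_n=+\infty .
$$
**Iterative steps:** Compute $\bar x_n$ and $x_{n+1}$ by (2).

In [1] the stepsizes must also be non-increasing and satisfy $\liminf\lambda_n/\lambda_{n-1}>0$. We use neither requirement.

Our hypotheses are the following, with constants $L>0$ and $\gamma\ge0$.

**(LC)** $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^m$.

**(M$_\gamma$)** $\langle F(x),x-p\rangle+g(x)-g(p)\ge\gamma\|x-p\|^2$ for all $x\in\operatorname{dom}g$ and $p\in S$.

Condition (M$_\gamma$) is the case $y=p$ of pseudomonotonicity of the problem (strong pseudomonotonicity if $\gamma>0$), which says that for $x,y\in\operatorname{dom}g$,
$$
\langle F(y),x-y\rangle+g(x)-g(y)\ge0\ \Longrightarrow\ \langle F(x),x-y\rangle+g(x)-g(y)\ge\gamma\|x-y\|^2 .
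$$
It therefore holds if $g=\delta_C$ and $F$ is (strongly) pseudomonotone on $C$ in the usual sense. It also holds if $g$ is arbitrary and $F$ is (strongly) monotone. For $\gamma=0$ and $g=\delta_C$ it is condition (C4) of [2].

**Remark 1.** The conditions (SP) and (PC) printed in [1] differ from this implication in two ways: $F(x)$ and $F(y)$ are interchanged, and $g$ is omitted. Read literally, the three theorems of [1] are false, and undoing the interchange alone does not repair them for general $g$ (Examples 4.1 and 4.2). The energy estimates in [1] actually use
$$
\langle F(x_n)-F(p),x_n-p\rangle\ge\gamma\|x_n-p\|^2
\quad\text{and}\quad
\langle F(p),x_n-p\rangle+g(x_n)-g(p)\ge0 .
$$
The sum of these is (M$_\gamma$) at $x_n$. We also use (M$_\gamma$) only at iterates, so no case established in [1] is lost.

Put $u_n=\bar x_{n-1}-x_n$. The averaging step in (2) says that
$$
\bar x_{n-1}=x_n+u_n,\qquad \bar x_n=x_n+\frac{u_n}{\varphi},\qquad\text{and hence}\qquad x_n-x_{n+1}=u_{n+1}-\frac{u_n}{\varphi}. \tag{3}
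$$
By (1), the proximal step gives, for every $x$,
$$
\langle u_{n+1},x_{n+1}-x\rangle\ge\lambda_n\big[\langle F(x_n),x_{n+1}-x\rangle+g(x_{n+1})-g(x)\big]. \tag{4}
$$
For a fixed $p\in S$, write
$$
D_n=\frac{\varphi}{\varphi-1}\|\bar x_n-p\|^2,\qquad R_n=\langle F(x_n),x_{n+1}-p\rangle+g(x_{n+1})-g(p).
$$

**Lemma 2.2.** *For any positive stepsizes, the iteration (2) satisfies*
$$
D_n-D_{n+1}\ge\Big(1+\frac1\varphi\Big)\|u_{n+1}\|^2+2\lambda_nR_n .
$$

*Proof.* Let $q=x_{n+1}-p$ and $u=u_{n+1}$. By (3),
$$
D_n-D_{n+1}=\frac{\|q+u\|^2-\|q+u/\varphi\|^2}{1-1/\varphi}=\Big(1+\frac1\varphi\Big)\|u\|^2+2\langle u,q\rangle .
$$
Now apply (4) with $x=p$. ∎

The main theorem follows from this lemma alone.

**Theorem 2.3** (cf. [1, Theorem 2.4]). *Assume (LC) and (M$_\gamma$) with $\gamma>0$. Then (VIP) has exactly one solution, and the sequence $\{x_n\}$ of Algorithm 2.1 converges to it.*

*Proof.* Fix $p\in S$ and let $r=\|x_{n+1}-p\|$. By (LC) and (3), replacing $F(x_n)$ by $F(x_{n+1})$ changes $R_n$ by at most $Lr(\|u_n\|+\|u_{n+1}\|)$. Hence (M$_\gamma$) at $x_{n+1}$, followed by $Lrt\le\frac\gamma4r^2+\frac{L^2}{\gamma}t^2$, gives
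$$
R_n\ge\gamma r^2-Lr\big(\|u_n\|+\|u_{n+1}\|\big)\ge\frac\gamma2r^2-\frac{L^2}{\gamma}\big(\|u_n\|^2+\|u_{n+1}\|^2\big).
$$
By (H1), both $2\lambda_nL^2/\gamma$ and $\gamma\lambda_n$ are at most $\frac13$ for large $n$. For such $n$, Lemma 2.2 shows that $a_n=D_n+\frac13\|u_n\|^2$ satisfies
$$
a_n-a_{n+1}\ge\tfrac13\|u_{n+1}\|^2+\gamma\lambda_nr^2\ge\gamma\lambda_n\big(\|u_{n+1}\|^2+r^2\big).
$$
Since $\|\bar x_{n+1}-p\|\le r+\|u_{n+1}\|$, we have $a_{n+1}\le K(\|u_{n+1}\|^2+r^2)$ with $K=\frac{2\varphi}{\varphi-1}+\frac13$. Thus, for large $n$,
$$
a_{n+1}\le\frac{a_n}{1+\gamma\lambda_n/K}. \tag{5}
$$
By (H2) the product of the denominators diverges, so $a_n\to0$ and $x_n=\bar x_n-u_n/\varphi\to p$. As $p\in S$ was arbitrary, the solution is unique. ∎

**Remark 2.** Besides the second proximal inequality, this proof removes all comparisons of consecutive stepsizes. It also removes the closing argument of [1, 3], which proves that $\|x_n-p\|$ has a limit and then, separately, that its lower limit is zero. The proof is valid unchanged in any real Hilbert space and for every $\varphi>1$. For $\lambda_n=n^{-s}$ with $0<s<1$, inequality (5) gives $\|x_n-p\|^2=O(e^{-cn^{1-s}})$ for some $c>0$, in place of the bound $O(n^{s-1})$ stated in [1].

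Vinh [3, Theorem 4.1] already states convergence under (H1) and (H2) alone. His argument adds two proximal inequalities, but his inequality (28) omits the stepsize ratio that this addition produces.

## 3. The algorithm with adaptive stepsizes

**Algorithm 3.1.**

**Initialization:** Take $x_0,x_1,\bar x_0\in\mathbb R^m$, $\lambda_0>0$ and $0<\mu<\varphi/2$.

**Iterative steps:** Compute $\bar x_n$ and $x_{n+1}$ by (2), with
$$
\lambda_n=\min\Big\{\lambda_{n-1},\ \frac{\mu\|x_n-x_{n-1}\|}{\|F(x_n)-F(x_{n-1})\|}\Big\}.
$$
The fraction is read as $+\infty$ if its denominator vanishes.

**Remark 3.** Under (LC) the fraction is at least $\mu/L$, so $\lambda_n\downarrow\lambda\ge\min\{\lambda_0,\mu/L\}>0$. With $\theta_n=\lambda_n/\lambda_{n-1}$ and $d_n=x_{n-1}-x_n$, we thus have
$$
\theta_n\le1,\qquad\theta_n\to1,\qquad\lambda_n\|F(x_n)-F(x_{n-1})\|\le\mu\|d_n\|. \tag{6}
$$

### 3.1. Convergence of Algorithm 3.1

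**Theorem 3.2** (cf. [1, Theorem 3.2]). *Assume (LC) and (M$_\gamma$) with $\gamma\ge0$. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges to a point of $S$.*

*Proof.* Fix $p\in S$ and $n\ge2$. We bound the two terms in Lemma 2.2. Inequality (4) at step $n-1$, with $x=x_{n+1}$, reads
$$
g(x_{n+1})-g(x_n)\ge\langle F(x_{n-1})-u_n/\lambda_{n-1},\,d_{n+1}\rangle .
$$
Adding (M$_\gamma$) at $x_n$ and then using (6), we get
$$
\begin{aligned}
2\lambda_nR_n&\ge2\gamma\lambda_n\|x_n-p\|^2-2\theta_n\langle u_n,d_{n+1}\rangle-2\lambda_n\langle F(x_n)-F(x_{n-1}),d_{n+1}\rangle\\
&\ge2\gamma\lambda\|x_n-p\|^2-2\theta_n\langle u_n,d_{n+1}\rangle-\mu\|d_n\|^2-\mu\|d_{n+1}\|^2 .
\end{aligned}
$$
Since $1+1/\varphi=\varphi\ge\varphi\theta_n$ and $u_{n+1}=d_{n+1}+u_n/\varphi$,
$$
\Big(1+\frac1\varphi\Big)\|u_{n+1}\|^2\ge\varphi\theta_n\|d_{n+1}\|^2+2\theta_n\langle u_n,d_{n+1}\rangle+\frac{\theta_n}{\varphi}\|u_n\|^2 .
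$$
The inner products cancel when these two bounds are added. Choose $n_0\ge2$ so that $\varphi\theta_n-\mu\ge\varphi/2$ for $n\ge n_0$, which also gives $\theta_n/\varphi\ge\frac14$. By Lemma 2.2, $b_n=D_n+\frac\varphi2\|d_n\|^2$ satisfies
$$
b_n-b_{n+1}\ge\Big(\frac\varphi2-\mu\Big)\|d_n\|^2+\frac14\|u_n\|^2+2\gamma\lambda\|x_n-p\|^2\qquad(n\ge n_0). \tag{7}
$$

Hence $\{\bar x_n\}$ is bounded and $d_n,u_n\to0$. Take a subsequence $\bar x_{n_k}\to x^*$. By (3), $x_{n_k}$ and $x_{n_k+1}$ also tend to $x^*$. Passing to the lower limit in (4) along $n_k$, with $\lambda>0$, $F$ continuous and $g$ lower semicontinuous, shows that $x^*\in S$.

We may therefore take $p=x^*$ in (7). Then $\{b_n\}$ is eventually non-increasing and $b_{n_k}\to0$. So $b_n\to0$, and $x_n=\bar x_n-u_n/\varphi\to x^*$. ∎

### 3.2. Rate of convergence of Algorithm 3.1

**Theorem 3.3** (cf. [1, Theorem 3.3]). *Assume (LC) and (M$_\gamma$) with $\gamma>0$. For every $\mu\in(0,\varphi/2)$, the sequence $\{x_n\}$ of Algorithm 3.1 converges R-linearly to the unique solution of (VIP).*

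*Proof.* Let $p$ be the solution, which is unique by Theorem 2.3. By (3) and $\frac{\varphi}{\varphi-1}<3$, we have $D_n\le6\|x_n-p\|^2+6\|u_n\|^2$. So the right side of (7) is at least $cb_n$, where
$$
c=\min\Big\{1-\frac{2\mu}{\varphi},\ \frac1{24},\ \frac{\gamma\lambda}{3}\Big\}>0 .
$$
Thus $b_{n+1}\le(1-c)b_n$ for $n\ge n_0$. Using (7) once more,
$$
2\gamma\lambda\|x_n-p\|^2\le b_n\le(1-c)^{n-n_0}b_{n_0}.\qquad∎
$$

**Remark 4.** The rate proofs in [1, 4] discard the term $\|u_n\|^2$ and must then analyse a second-order recurrence and its characteristic roots. Keeping the term avoids this, and also avoids the restriction $\mu<\frac12$ imposed in [1]. Malitsky [2, Section 2.3] compares the energy with its own decrease in a similar way, under an error bound and for another stepsize rule. The last paragraph of the proof of Theorem 3.2 is the standard argument for Fejér monotone sequences.

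## 4. Examples

The first two examples justify Remark 1. The third explains why Section 3 uses a second proximal inequality.

**Example 4.1.** Condition (SP) is printed in [1] as
$$
\langle F(x),x-y\rangle\ge0\ \Longrightarrow\ \langle F(y),x-y\rangle\ge\gamma\|x-y\|^2,
$$
and (PC) is the case $\gamma=0$. Both hold for $F(x)=-x$ on $\mathbb R$. For $g=0$ the only solution is $0$. Yet $x_1=\bar x_0=1$ gives $x_{n+1}=\bar x_n+\lambda_nx_n\ge1$ for all $n$.

**Example 4.2.** For general $g$, the usual strong pseudomonotonicity of $F$ alone is not enough either, even when the solution is unique. In $\mathbb R^2$, let $e=(1,0)$. Choose a smooth function $h\ge\frac12$ that equals $1$ on the line $\mathbb Re$ and outside a bounded set, and has $\nabla h(e)=(0,-5)$. Put
$$
B=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad F(x)=h(x)Bx,\qquad g(x)=-\langle Be,x\rangle .
$$
Then $F$ is Lipschitz. If $\langle F(y),x-y\rangle\ge0$, then $\langle By,x-y\rangle\ge0$, and so $\langle F(x),x-y\rangle\ge\frac12\|x-y\|^2$. Problem (VIP) reduces to $h(x)x=e$, whose only solution is $e$.

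The iteration is $x_{n+1}=\bar x_n-\lambda_nG(x_n)$ with $G=F-Be$, and
$$
G'(e)=\begin{pmatrix}1&-6\\1&-4\end{pmatrix}
$$
has eigenvalues $-1$ and $-2$. Move the origin to $e$ and use an inner product in which the eigenvectors are orthonormal. Choose $\ell$ with $\|G(x)\|\le\ell\|x\|$ for all $x$. Take $x_1=\bar x_0\ne0$ and all $\lambda_n\le1/(7\ell)$, as both algorithms of [1] permit.

By induction, $\bar x_n\neq0$ and $\|x_n-\bar x_n\|\le\frac14\|\bar x_n\|$. Indeed, this bound gives $\|u_{n+1}\|\le\frac15\|\bar x_n\|$, and $\bar x_{n+1}$ lies within $\|u_{n+1}\|$ of both $\bar x_n$ and $x_{n+1}$. If $x_n\to0$, then $\bar x_n\to0$ and
$$
\langle G(x_n),\bar x_n\rangle\le\big(-1+\tfrac12+o(1)\big)\|\bar x_n\|^2 .
$$
Since $\bar x_{n+1}=\bar x_n-(1-1/\varphi)\lambda_nG(x_n)$, the norms $\|\bar x_n\|$ eventually increase, a contradiction. So neither algorithm converges to the solution.

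**Example 4.3.** When $\gamma=0$, inequality (4) at the solution does not by itself imply boundedness. On $\mathbb R^2=\mathbb C$, take $F(x)=ix$, $g=0$ and a constant stepsize $\lambda\le\mu$, so that $S=\{0\}$. The sequences $x_n=z^n$ and $\bar x_n=\frac{\varphi-1}{\varphi z-1}z^{n+1}$ obey the averaging rule. They satisfy (4) at $x=0$ whenever
$$
\operatorname{Re}\Big[\frac{\varphi(1-z)}{\varphi z-1}-\frac{i\lambda}{z}\Big]\ge0 .
$$
At $z=\exp(-it)$ the left side is $\lambda\sin t+O(t^2)$, which is positive for small $t>0$. By continuity it is also positive for some $z$ with $|z|>1$.

## 5. Conclusions

With pseudomonotonicity corrected as in Remark 1, the main theorem of [1] follows from one proximal inequality, one difference of squares and Young's inequality, and it holds for every positive non-summable sequence of stepsizes tending to zero. One further proximal inequality gives (7), from which both theorems on adaptive stepsizes follow.
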